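# Sample Complexity of Compositional Function Trees: Growth in Depth Beyond Vector Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic regression fits expression trees, and the amount of data it needs depends on how fast their complexity grows with depth. For depth-$d$ trees with bounded affine leaves and $K$ operators of arity $b$ and Lipschitz constant $L$, Kocabay, Akkuş and Yalçın (2026) bound the Rademacher complexity by $(Kb\sqrt2\,L)^{d-1}$ times that of a leaf. Existing tools lower the base of this exponential to $bL$, and no contraction inequality valid for all leaf classes can go further. We prove that
$$\mathfrak R_S(\mathcal H^d)\le C\,d\log b\,\sqrt{\log 2K}\;(\lambda_bL)^{d-1}\,\mathfrak R_S(\mathcal H^1)$$
for every sample in every dimension, where $\lambda_b\le0.9935\,b$ for all $b\ge2$ and $\lambda_b/b\to1/\sqrt2$. We complement this with lower bounds. A single operator can force a base of at least $bL/5$, and strictly more than $\sqrt b\,L$ at every arity. The optimal base is therefore $\Theta(bL)$, and for large $b$ it is determined within a factor of three. The same bounds on the base hold for the minimax excess risk under squared loss.

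## 1 Introduction

Symbolic regression (SR) searches for a formula that explains a dataset (Koza, 1992; Schmidt & Lipson, 2009). Formulas are trees of operators, and deeper trees need more data. The basic statistical question is by what factor one more level can increase the complexity of the class.

Kocabay et al. (2026) bound this factor by $Kb\sqrt2\,L$, using a union bound and vector contraction at every level. Applying the same two tools once, to the whole tree, gives $bL$ (Section 3.3). Linear operators give only $\sqrt b\,L$. Either value is a natural guess for the true worst case. We show that both are wrong, at every arity.

The upper bound rests on a geometric fact. A $1$-Lipschitz function on a Euclidean ball of radius $r$ may be at uniform distance $r$ from the constants, but it is always within $r/\sqrt2$ of an affine function. An affine function of many inputs can be estimated from a small random fraction of them. Over a block of levels, this gains almost a factor $\sqrt2$ in accuracy for little extra information, and the gains of successive blocks multiply.

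**Contributions.**

- We bound $\mathfrak R_S(\mathcal H^d)/\mathfrak R_S(\mathcal H^1)$ with base $\lambda_bL<bL$ (Theorem 4.6). The vocabulary enters once, through $\sqrt{\log 2K}$, and there are no factors depending on the dimension or the sample size. For binary trees the base falls from $2\sqrt2\,KL$ to $1.987L$.
- We derive risk and sample complexity bounds with this base (Theorem 4.9 and Corollary 4.10).
- We prove lower bounds, on both Rademacher complexity and the risk of any learner, with base $\mu_bL$ (Theorem 5.5). Here $\mu_b>\sqrt b$ and $\mu_b\ge b/5$ for all $b$, and $\mu_b\ge0.24\,b$ for large $b$.

**Growth rates versus constants.** The results concern the exponential rate in $d$. We determine its order and separate it from both classical values, but we do not find its exact value. For shallow trees, the elementary bound (2) below is numerically smaller than ours.

## 2 Related Work

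**Generalization in symbolic regression.** The closest work is Kocabay et al. (2026), whose model we use. Nomura et al. (2026) bound the generalization gap by a structure-selection term plus $O(RG\sqrt{s/n})$. Here $s$ is the tree size, $R$ the norm of the constants and $G$ the sensitivity to them. For a tree with $N=b^{d-1}$ affine leaves, $R$ is of order $\sqrt N$, $G$ is of order $L^{d-1}$ and $s\ge N$, so this term has base $bL$.

**Contraction and aggregation.** Maurer (2016) proves vector contraction in the Euclidean norm. Foster & Rakhlin (2019) and Attias & Kontorovich (2021) treat maps of $N$ classes that are Lipschitz in the supremum norm, at a cost of $\sqrt N$ and logarithmic factors. A tree has Lipschitz constant up to $\sqrt N L^{d-1}$ in that norm, so these results also give base $bL$. We know of no earlier bound with a smaller base for general Lipschitz operators.

**Random descriptions and chaining.** Daniely & Granot (2019; 2022) bound the complexity of networks through short randomized descriptions, and Shamir (2026) samples hidden coordinates for the same purpose. Correcting a coarse estimate by an occasional fine one is the idea of multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015). We also use chaining with mutual information (Asadi et al., 2018), Gaussian perturbation of linear predictors (Langford & Shawe-Taylor, 2002), and the dyadic treatment of ellipsoids (Talagrand, 2014). Our addition is the use of affine approximation to make each block of levels gain a constant factor.

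**Codes and lower bounds.** Codes and Lipschitz interpolation on separated sets appear in the lower bounds of Feldman (2016) and Magen & Shamir (2023). We iterate such constructions in the manner of product codes (Elias, 1954). Binary trees need a separate construction.

## 3 Preliminaries

### 3.1 Learning setup

We observe $n$ i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$. The risk is $R(f)=\mathbb E(f(x)-y)^2$, and $\widehat R_S(f)$ is its empirical version. We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{L_q}=(\mathbb E|Z|^q)^{1/q}$. Logarithms are natural unless a base is shown, and mutual information $I(\cdot\,;\cdot)$ is measured in nats.

### 3.2 Base operator class and compositional trees

Let $\mathcal H_{\rm base}$ consist of $K$ maps $\mathbb R^b\to\mathbb R$, where $b\ge2$. Operators of smaller arity ignore some arguments.

**Definition 3.1 (Compositional hypothesis space).** For $W,B_0>0$, let
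$$\mathcal H^1=\{x\mapsto\theta^\top x+\theta_0:\ \|\theta\|\le W,\ |\theta_0|\le B_0\},$$
$$\mathcal H^d=\{h(g_1,\dots,g_b):\ h\in\mathcal H_{\rm base},\ g_j\in\mathcal H^{d-1}\}.$$

Throughout, $d\ge2$, $D=d-1$ and $N=b^D$. A member of $\mathcal H^d$ is a complete $b$-ary tree with $N$ leaves at height $0$ and the root at height $D$. The *label* of an internal node is the index of its operator.

### 3.3 Rademacher complexity

For $S=(x_i)_{i\le n}$ and independent uniform signs $\sigma_i$, put
$$\mathfrak R_S(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(x_i),\qquad \mathfrak R_n=\mathbb E_S\mathfrak R_S.$$
Let $\Delta_S=W(\sum_i\|x_i\|^2)^{1/2}+B_0\sqrt n$. Jensen's inequality and the bound $\mathbb E\|\sum_i\sigma_ix_i\|\ge(\frac12\sum_i\|x_i\|^2)^{1/2}$ (Latała & Oleszkiewicz, 1994) give
$$\Delta_S/\sqrt2\le n\,\mathfrak R_S(\mathcal H^1)\le\Delta_S.\tag{1}$$

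**The contraction baseline.** Suppose the operators are $L$-Lipschitz and vanish at $0$, and that $\|x_i\|\le X$. With its labels fixed, a tree is an $L^D$-Lipschitz function of its $N$ leaves. Maurer's inequality bounds the complexity of this subclass by $\sqrt2L^DN\mathfrak R_S(\mathcal H^1)$. There are at most $K^N$ labelings, and all values are at most $\sqrt NL^D(WX+B_0)$ in magnitude. The usual bound for finite unions (Nomura et al., 2026, Lemma 1) then gives
$$\mathfrak R_S(\mathcal H^d)\le(bL)^{D}\Big(\sqrt2\,\mathfrak R_S(\mathcal H^1)+(WX+B_0)\sqrt{2\log K/n}\Big).\tag{2}$$

For arbitrary leaf classes, the base $bL$ cannot be lowered, as a variant of Proposition 1 of Foster & Rakhlin (2019) shows. Take $N$ sample points, and let the leaves be $0$ and the indicators of single points. This class has complexity at most $1/N$. With the operator $L\max$, the trees have complexity $L^D/2$, so the ratio is at least $(bL)^D/2$.

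## 4 Main Theoretical Results

We first estimate one block of levels, then a whole tree, and finally convert the estimates into a Rademacher bound. The last step is carried out in Appendix A.

### 4.1 Lipschitz assumptions

**Assumption 4.1 (Lipschitz operators).** Every $h\in\mathcal H_{\rm base}$ satisfies $h(0)=0$ and $|h(u)-h(v)|\le L\|u-v\|$, where $L>0$.

These are the hypotheses of the depth bound of Kocabay et al. It suffices that the Lipschitz condition hold on the inputs that occur. Indeed, a real Lipschitz function on a subset extends to the whole space with the same constant (McShane, 1934). Remark A.1 treats operators with $h(0)\ne0$.

In the upper-bound proofs we divide the value of each node at height $t$ by $L^t$. In this *normalized tree*, each node applies one of $K$ known $1$-Lipschitz maps that vanish at $0$. By induction, a node is a $1$-Lipschitz function of its descendants at any fixed height. In particular, if all leaves are bounded by $\rho$, then nodes at height $t$ are bounded by $b^{t/2}\rho$.

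We fix the constants
$$k=\Big\lceil\frac{40}{\log_2b}\Big\rceil,\qquad m=b^k,\qquad \eta=\sqrt2\,m^{-1/16},$$
$$\beta=\frac{\eta^4}4+\sqrt{\frac{1+16\eta^2/9}2},\qquad\gamma=\beta\sqrt{1+\eta^2},\qquad\lambda_b=b\,\gamma^{1/k}.$$
Since $m\ge2^{40}$, we have $\eta\le1/4$. The number $\gamma$ increases with $\eta$ and equals $0.7693\ldots$ at $\eta=1/4$, so $2^{-1/2}\le\gamma<0.77$. Also $k\le40$, and $k=1$ for large $b$. Hence
$$\sqrt b\le\lambda_b\le0.77^{1/40}\,b<0.9935\,b,\qquad\lambda_b=\big(2^{-1/2}+O(b^{-1/8})\big)\,b.\tag{3}$$
We write $\Lambda=\lambda_b^D$, so that $\Lambda\ge\sqrt N$.

### 4.2 A compositional estimation lemma

**Proposition 4.2 (Affine approximation on a ball).** Let $g$ be $1$-Lipschitz on $\mathbb B=\{z\in\mathbb R^m:\|z\|\le r\}$, where $r>0$. There are $\alpha\in\mathbb R$ and $\theta\in\mathbb R^m$ with $\|\theta\|^2\le1/2$ such that
$$|g(z)-\alpha-\langle\theta,z\rangle|\le r\sqrt{1/2-\|\theta\|^2}\qquad\text{for all }z\in\mathbb B.$$

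*Proof.* For $\|\theta\|^2\le1/2$ and a probability measure $\nu$ on $\mathbb B\times\mathbb B$, let
$$\Psi(\theta,\nu)=\frac12\int\big[g(z)-g(z')-\langle\theta,z-z'\rangle\big]\,d\nu-r\sqrt{1/2-\|\theta\|^2}.$$
Fix $\nu$. Let $Z,Z'$ be independent with the two marginals of $\nu$, and put $\delta=(\mathbb EZ-\mathbb EZ')/2$. Since $\langle\mathbb EZ,\mathbb EZ'\rangle\ge-\|\delta\|^2$, we have $\mathbb E\|Z-Z'\|^2\le2r^2+2\|\delta\|^2$. Therefore
$$\tfrac12\,\mathbb E[g(Z)-g(Z')]\le\sqrt{(r^2+\|\delta\|^2)/2}.$$
For $\theta=\delta/\sqrt{2(r^2+\|\delta\|^2)}$, the right side equals $\langle\theta,\delta\rangle+r\sqrt{1/2-\|\theta\|^2}$. Thus $\min_\theta\Psi(\theta,\nu)\le0$ for every $\nu$.

The function $\Psi$ is continuous, convex in $\theta$ and affine in $\nu$. Both domains are compact and convex, with the weak topology on measures. By the minimax theorem, one $\theta$ satisfies $\Psi(\theta,\nu)\le0$ for all $\nu$. Taking point masses shows that the range of $g-\langle\theta,\cdot\rangle$ has length at most $2r\sqrt{1/2-\|\theta\|^2}$. Let $\alpha$ be its midpoint. ∎

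Plugging estimates with error $1$ into a $1$-Lipschitz function of $m$ variables gives error up to $\sqrt m$. The next lemma lowers this to $\beta\sqrt m$ by consulting a few finer estimates.

**Lemma 4.3 (Estimating one block).** Let $g:\mathbb R^m\to\mathbb R$ be $1$-Lipschitz and let $z\in\mathbb R^m$ be unknown. Suppose that:

- $c_1,\dots,c_m$ are independent, with $\|c_j-z_j\|_{L_4}\le1$;
- $c'_1,\dots,c'_m$ satisfy $\|c'_j-z_j\|_{L_4}\le\eta$;
- $\xi_1,\dots,\xi_m$ are i.i.d. Bernoulli with mean $q=\eta^4$, independent of $(c,c')$.

Then there is an estimate $\widehat g$, computed from $g$, $c$, $\xi$ and those $c'_j$ with $\xi_j=1$, such that $\|\widehat g-g(z)\|_{L_4}\le\beta\sqrt m$.

*Proof.* Apply Proposition 4.2 to $g(c+\cdot)$ with $r=\sqrt m$. The admissible pairs $(\alpha,\theta)$ form nonempty compact sets with closed graph in $c$, so they can be chosen measurably. Put $y=c'-c$ and
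$$\widehat g=\alpha+\frac1q\sum_j\xi_j\theta_jy_j.$$
Let $Z=z-c$, $E=(\|Z\|-\sqrt m)_+$ and $\zeta_j=\xi_j/q-1$. Write $\theta=\|\theta\|u$ with $u$ a unit vector depending only on $c$. Then
$$|\widehat g-\alpha-\langle\theta,Z\rangle|\le\|\theta\|\,\Xi,\qquad\text{where}\quad\Xi=\|c'-z\|+\Big|\sum_ju_jy_j\zeta_j\Big|.$$
The point $Z$ is at distance $E$ from the ball. Comparing it with its projection and using Cauchy–Schwarz gives
$$|\widehat g-g(z)|\le E+\sqrt m\sqrt{1/2-\|\theta\|^2}+\|\theta\|(E+\Xi)\le E+\sqrt{\frac{m+(E+\Xi)^2}2}.\tag{4}$$

To bound $E$, note that $E^2\le(\|Z\|^2-m)_+$ and $\mathbb E\|Z\|^2\le m$. By independence, $\mathbb EE^4\le\operatorname{Var}\|Z\|^2\le m$. So $\|E\|_{L_4}\le m^{1/4}=\sqrt m\,\eta^4/4$.

The first term of $\Xi$ has $L_4$ norm at most $\eta\sqrt m$, by the triangle inequality in $L_2$ applied to its square. For the second term, the $\zeta_j$ are centered, with $\mathbb E\zeta_j^4\le q^{-3}$ and $3(\mathbb E\zeta_j^2)^2\le q^{-3}$. Hence
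$$\mathbb E_\xi\Big(\sum_ju_jy_j\zeta_j\Big)^4\le q^{-3}\Big(\sum_ju_j^2y_j^2\Big)^2\le q^{-3}\sum_jy_j^4.$$
Its $L_4$ norm is thus at most $(1+\eta)m^{1/4}\eta^{-3}=\sqrt m\,\eta(1+\eta)/4$.

Together, $\|E+\Xi\|_{L_4}\le\sqrt m\,\eta\,(\frac1{256}+1+\frac5{16})\le\frac43\eta\sqrt m$. By (4),
$$\|\widehat g-g(z)\|_{L_4}\le\|E\|_{L_4}+\sqrt{\big(m+\|E+\Xi\|_{L_4}^2\big)/2}\le\beta\sqrt m.\qquad∎$$

**Schedules.** Cut the normalized tree at heights $0,k,2k,\dots$ into *blocks*. Full blocks have $m$ inputs. If $k$ does not divide $D$, the block at the root is short and has $m'<m$ inputs.

A *request* $(v,\varepsilon')$ asks for the value of node $v$ to accuracy $\varepsilon'$, and has *weight* $\varepsilon'^{-2}$. Starting from the request $(\text{root},\varepsilon)$, generate further requests as follows.

- A request $(v,\varepsilon')$ at the top of a full block sends each input $u$ the coarse request $(u,\varepsilon'/(\beta\sqrt m))$. With probability $\eta^4$ it also sends $u$ the fine request $(u,\eta\varepsilon'/(\beta\sqrt m))$.
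- A request $(v,\varepsilon')$ at the top of the short block sends each input $u$ the request $(u,\varepsilon'/\sqrt{m'})$.

All coins are independent, including those of different requests to the same node. The resulting finite collection is the *$\varepsilon$-schedule*. Its law does not depend on the labels or the leaves. A block with top $v$ at height $t$ is *exposed* if some request $(v,\varepsilon')$ has $\varepsilon'<b^{t/2}$.

**Lemma 4.4 (Estimating a tree).** The $\varepsilon$-schedule has the following properties.

1. The total weight $s_\ell$ of the requests to a leaf $\ell$ satisfies $\mathbb Es_\ell\le2\Lambda^2/(N\varepsilon^2)$.
2. The expected number of labels in exposed blocks is at most $8\Lambda^2/\varepsilon^2$.
3. Fix the labels, the leaf values $z_\ell$ and $\rho>0$. Suppose each request $(\ell,\varepsilon')$ is answered by a fresh independent estimate of $z_\ell$ with $L_4$ error at most $\rho\varepsilon'$. Then the root has an estimate with $L_4$ error at most $\rho\varepsilon$, computed from $\rho$, the schedule, the answers and the labels. If all $|z_\ell|\le\rho$, the labels in exposed blocks suffice.

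*Proof.* Let $\Omega_t$ be the expected total weight of the requests at height $t$. Passing down through a layer of full blocks multiplies it by $m\cdot\beta^2m\cdot(1+\eta^4/\eta^2)=\gamma^2m^2$. The short block multiplies it by $m'^2$. As $1/2\le\gamma^2\le1$,
$$\Omega_0=\gamma^{2\lfloor D/k\rfloor}b^{2D}/\varepsilon^2\le2\Lambda^2/\varepsilon^2.$$
Part 1 follows by symmetry among the leaves.

For part 2, consider a layer of blocks between heights $t'<t$, each with $\bar m=b^{t-t'}$ inputs and fewer than $\bar m$ labels. A request that exposes one of them has weight above $b^{-t}$. Also $\Omega_{t'}\ge\bar m^2\Omega_t/2$. So the expected number of exposed labels in the layer is at most
$$\bar m\,b^t\Omega_t\le2b^{t'}\Omega_{t'}.$$
The same inequality shows that $b^{t'}\Omega_{t'}$ at least halves at each step of $t'=0,k,2k,\dots$. The sum over layers is therefore at most $4\Omega_0$.

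For part 3, we show by induction on height that every request $(v,\varepsilon')$ has an estimate with $L_4$ error at most $\rho\varepsilon'$, using only the coins and answers generated from that request. For a full block, the coarse estimates of the inputs are then independent. We may imagine that the fine estimates are all generated, and that the coins decide which are seen. Lemma 4.3, rescaled by $\rho\varepsilon'/(\beta\sqrt m)$, gives the claim. For the short block, plug in the estimates of the inputs. Finally, if all $|z_\ell|\le\rho$, a request at height $t$ with $\varepsilon'\ge b^{t/2}$ can be answered by $0$, without any label. ∎

The next lemma is a form of chaining with mutual information (Asadi et al., 2018).

**Lemma 4.5 (From estimation to Rademacher averages).** Let $F=F(\sigma)\in\mathbb R^n$. Let $Y_0,Y_1,\dots$ be conditionally independent given $\sigma$, with $I(\sigma;Y_j)\le\kappa2^j$. Suppose some function $\widehat F_j$ of $Y_j$ satisfies $\mathbb E\|F-\widehat F_j\|^2\le\delta_j^2$. Then
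$$\mathbb E\langle\sigma,F\rangle\le2\sqrt\kappa\Big((\mathbb E\|F\|^2)^{1/2}+\sqrt2\sum_{j\ge0}2^{j/2}\delta_j\Big).$$

*Proof.* We may assume that the sum is finite. Let $Y_{\le j}=(Y_0,\dots,Y_j)$ and $F_j=\mathbb E[F\mid Y_{\le j}]$. Put $F_{-1}=0$ and $\delta_{-1}^2=\mathbb E\|F\|^2$. Then $F_j\to F$ in $L_2$, and $\mathbb E\|F_j-F_{j-1}\|^2\le\delta_{j-1}^2$.

Pinsker's inequality, independence of the signs and conditional independence of the $Y_j$ give, in turn,
$$\mathbb E\big\|\mathbb E[\sigma\mid Y_{\le j}]\big\|^2\le2\sum_iI(\sigma_i;Y_{\le j})\le2I(\sigma;Y_{\le j})\le4\kappa2^j.$$
By Cauchy–Schwarz, $\mathbb E\langle\sigma,F_j-F_{j-1}\rangle\le2\sqrt\kappa\,2^{j/2}\delta_{j-1}$. Sum over $j\ge0$. ∎

**Theorem 4.6 (Depth bound below the contraction rate).** Under Assumption 4.1, for every dimension $p$, sample $S$ and depth $d\ge2$,
$$\mathfrak R_S(\mathcal H^d)\le\Gamma_d\,\mathfrak R_S(\mathcal H^1),\qquad\Gamma_d=230\,(d-1)\log_2b\,\sqrt{\log2K}\;(\lambda_bL)^{d-1},$$
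where $\lambda_b$ satisfies (3). The same inequality holds for $\mathfrak R_n$.

The proof, in Appendix A.1, answers each leaf request with a noisy copy of the leaf's coefficients and applies Lemma 4.5.

**Corollary 4.7 (Binary trees).** For $b=2$,
$$\mathfrak R_S(\mathcal H^d)\le230\,(d-1)\sqrt{\log2K}\,(1.987L)^{d-1}\,\mathfrak R_S(\mathcal H^1).$$

The smaller base also holds for other leaves when they are measured by covering numbers. The proof is in Appendix A.2.

**Proposition 4.8 (General leaves).** Keep Assumption 4.1, and replace $\mathcal H^1$ by a class bounded by $1$ on $S$. Suppose that for every $\varepsilon>0$ it has an $\varepsilon$-cover of size at most $e^{C_0^2/\varepsilon^2}$ in the supremum norm on $S$. Then
$$\mathfrak R_S(\mathcal H^d)\le5\sqrt{1+2C_0^2+8\log K}\;(\lambda_bL)^{d-1}\,\frac{\log_2(2n)}{\sqrt n}.$$

### 4.3 PAC-style generalization bound

**Theorem 4.9 (Generalization bound).** Suppose Assumption 4.1 holds, and that almost surely $\|x\|\le X$, $|y|\le B$ and $|f(x)|\le B$ for all $f\in\mathcal H^d$. With probability at least $1-\delta$, every $f\in\mathcal H^d$ satisfies
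$$R(f)\le\widehat R_S(f)+\frac{8B\,\Gamma_d\,(WX+B_0)}{\sqrt n}+4B^2\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof.* For a loss class with values in $[0,4B^2]$, with probability at least $1-\delta$ the uniform gap is at most twice its Rademacher complexity plus the last term (Mohri et al., 2018, Theorem 3.3). The loss is $4B$-Lipschitz in the prediction, so scalar contraction bounds that complexity by $4B\,\mathfrak R_n(\mathcal H^d)$. Apply Theorem 4.6 and (1). ∎

### 4.4 From complexity to sample complexity

**Corollary 4.10 (PAC sample complexity).** Under the same conditions, an empirical risk minimizer over $\mathcal H^d$ has excess risk at most $\epsilon$ with probability at least $1-\delta$ once
$$n\ge\frac{256B^2\,\Gamma_d^2\,(WX+B_0)^2+128B^4\log(2/\delta)}{\epsilon^2}.$$

*Proof.* Apply Theorem 4.9 to the empirical minimizer and Hoeffding's inequality to a population minimizer, each with confidence parameter $\delta/2$. ∎

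**Interpretation.** Up to a factor $d^2$, the sufficient sample size grows by $\lambda_b^2L^2$ per level. For large arity this is about $b^2L^2/2$, compared with $2K^2b^2L^2$ in Kocabay et al. and $b^2L^2$ from (2).

## 5 Lower Bounds

### 5.1 Setup

We first let the operators depend on the sample point, and then remove this freedom.

**Definition 5.1 (Tree code).** A *$(t,M,A)$-code* lives on the complete $b$-ary tree of height $t$. For each of $M$ queries $y$, it assigns $1$-Lipschitz maps to the internal nodes, so that the root computes a function $T_y$ of the leaves. We require that for every $s\in\{0,1\}^M$, some $u\in\{0,1\}^{b^t}$ satisfy $T_y(u)=As_y$ for all $y$. The *rate* of the code is $(A\sqrt M)^{1/t}$.

For example, the coordinate maps form a $(1,b,1)$-code, of rate $\sqrt b$.

**Lemma 5.2 (Products of codes).** A $(t,M,A)$-code and a $(t',M',A')$-code yield a $(t+t',MM',AA')$-code.

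*Proof.* Attach a copy of the first code below each leaf of the second. On query $(y,y')$, the lower copies use query $y$. The upper tree uses query $y'$, with each map $g$ replaced by $Ag(\cdot/A)$. Given $s\in\{0,1\}^{M\times M'}$, let $u^{(y)}$ encode $(s_{y,y'})_{y'}$ in the second code. In the $j$th lower copy, encode $(u_j^{(y)})_y$. ∎

**Lemma 5.3 (Codes above the linear rate).** For every $b\ge2$ there is a code with $A\ge1$ and rate $\mu_b$, where $\mu_b>\sqrt b$ and $\mu_b\ge b/5$. For all large $b$, also $\mu_b\ge0.24\,b$.

*Proof.* The case $b=2$ is in Appendix B.1. Let $b\ge3$, and take $2^M$ words in $\{0,1\}^b$ with pairwise Hamming distance at least $\Delta$, indexed by $s\in\{0,1\}^M$. The map sending word $s$ to $\sqrt\Delta\,s_y$ is $1$-Lipschitz and extends to $\mathbb R^b$. This gives a $(1,M,\sqrt\Delta)$-code. Let $\mu_b$ be the best rate obtained in this way.

The words of even weight give $\mu_b^2\ge2(b-1)>b$. In particular $\mu_b\ge b/5$ for $b\le25$.

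Next take $\Delta=\lceil b/6\rceil$. Greedy selection gives at least $2^{b(1-H_2(1/6))}\ge2^{0.349b}$ words, where $H_2$ is the binary entropy; this is the Gilbert–Varshamov bound. So $\mu_b^2\ge(0.349b-1)b/6$. This exceeds $b^2/25$ for $b\ge10$, and exceeds $(0.24b)^2$ for large $b$. ∎

In the rest of this section, $W=\sqrt2$, $B_0=1$ and all inputs have norm at most $\sqrt2$. Call a vocabulary *admissible* if it consists of one $L$-Lipschitz operator $h:\mathbb R^b\to[-1,1]$ with $h(0)=0$. The following lemma is proved in Appendix B.2.

**Lemma 5.4 (One operator suffices).** There is $C_1=C_1(b,L)$ with the following property. Given a $(D,M,A)$-code and an integer $J\ge M^2C_1^D$, put $\alpha=AL^D/\sqrt J$. There are an admissible vocabulary, $JM$ distinct points $x_{a,y}\in\mathbb R^{J+1}$ and numbers $o_y$ such that, for every $s\in\{0,1\}^{J\times M}$, some $f_s\in\mathcal H^d$ satisfies
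$$f_s(x_{a,y})=o_y+\alpha s_{a,y}\in[-\tfrac12,\tfrac12]\qquad\text{for all }a,y.$$

### 5.2 Results

**Theorem 5.5 (Lower bounds on complexity and risk).** For $b\ge2$ and $L>0$ there are $c_b>0$ and $C=C(b,L)$ such that the following hold for all $d\ge2$ and $n\ge C^d$.

1. For some admissible vocabulary and some sample $S$ of size $n$,
$$\mathfrak R_S(\mathcal H^d)\ge c_b\,(\mu_bL)^{d-1}\,\mathfrak R_S(\mathcal H^1).$$
2. For some admissible vocabulary and some dimension, every learner with $n$ examples has expected excess risk at least $c_b(\mu_bL)^{d-1}/\sqrt n$ on some distribution with $y\in\{-1,1\}$ whose regression function lies in $\mathcal H^d$.

*Proof.* Multiply copies of the code of Lemma 5.3, and fill any remaining levels with the $(1,b,1)$-code. This gives a $(D,M,A)$-code with $A\ge1$, with $M$ at most exponential in $D$, and with $A\sqrt M\ge c'_b\mu_b^D$. If $C$ is large, both choices of $J$ below satisfy the hypothesis of Lemma 5.4, and rounding up at most doubles them.

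For part 1, take $J=\lceil n/M\rceil$ and let $S$ consist of any $n$ of the points. Choosing $s=1$ exactly where $\sigma=1$ gives
$$\mathfrak R_S(\mathcal H^d)\ge\frac\alpha2\ge\frac{A\sqrt M\,L^D}{2\sqrt{2n}}.$$
By (1), $\mathfrak R_S(\mathcal H^1)\le3/\sqrt n$.

For part 2 we use Assouad's argument. Take $J=\lceil2AL^D\sqrt{n/M}\rceil$. Let $x$ be uniform on the $JM$ points, and let the response have conditional mean $f_s(x)$. The excess risk of a predictor $\widehat f$ is then $\mathbb E_x(\widehat f-f_s)^2$.

Suppose $s$ and $s'$ differ in one bit. Bounding Kullback–Leibler divergence by $\chi^2$ divergence for one example, the divergence between the two sample laws is at most
$$\frac n{JM}\cdot\frac{\alpha^2}{3/4}\le\frac13.$$
By Pinsker's inequality their total variation distance is below $1/2$. So for uniform $s$, any guess of a given bit is wrong with probability at least $1/4$.

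Guess each bit by rounding $\widehat f(x_{a,y})$ to the nearer of $o_y$ and $o_y+\alpha$. A wrong guess means a squared error of at least $\alpha^2/4$ at that point. The average excess risk is therefore at least
$$\frac{\alpha^2}{16}\ge\frac{A\sqrt M\,L^D}{64\sqrt n}.\qquad∎$$

**Reading Theorems 4.6 and 5.5.** For fixed $K$, the worst-case ratio $\mathfrak R_S(\mathcal H^d)/\mathfrak R_S(\mathcal H^1)$ grows exponentially with a base between $\mu_bL$ and $\lambda_bL$, and
$$\sqrt b<\mu_b\le\lambda_b<b,\qquad\mu_b\ge b/5,\qquad\limsup_{b\to\infty}\lambda_b/\mu_b<3.$$
Kocabay et al. abbreviate their risk bound as $O(L^d/\sqrt n)$. Part 2 shows that the constant in this notation must grow exponentially with $d$, even for one bounded binary operator and for any learner.

**Limitations.** The gain over (2) is small at small arity, and $\lambda_b/b$ approaches $1/\sqrt2$ only for very large $b$. Likewise, our $\mu_2$ exceeds $\sqrt2$ by a very small amount. The lower bounds use high-dimensional inputs and an operator designed for the given $d$ and $n$. A particular vocabulary, or a fixed dimension with bounded outputs, may admit smaller bounds.

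## 6 Conclusion

For trees of Lipschitz operators over affine leaves, each level multiplies the worst-case Rademacher complexity by $\Theta(bL)$, independently of the vocabulary size. The exact rate lies strictly between that of linear operators and that of vector contraction. Determining it remains open, already for binary trees, where it lies in $(\sqrt2\,L,\,1.987L)$.

## References

Asadi, A., Abbe, E., and Verdú, S. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

Attias, I. and Kontorovich, A. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763, 2021.

Daniely, A. and Granot, E. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.

Daniely, A. and Granot, E. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. arXiv:2211.09634, 2022.

Elias, P. Error-free coding. *Trans. IRE Professional Group on Information Theory*, 4, 1954.

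Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Foster, D. J. and Rakhlin, A. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

Kocabay, Ş. T., Akkuş, T. R., and Yalçın, K. Sample complexity of scientific discovery: PAC learnability of compositional function trees. arXiv:2606.29331, 2026.

Koza, J. R. *Genetic Programming*. MIT Press, 1992.

Langford, J. and Shawe-Taylor, J. PAC-Bayes and margins. *NeurIPS*, 2002.

Latała, R. and Oleszkiewicz, K. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109, 1994.

Magen, R. and Shamir, O. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.

Maurer, A. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

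McShane, E. J. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

Nomura, M., Hamano, R., and Ono, I. On the generalization bounds of symbolic regression with genetic programming. arXiv:2604.17402, 2026.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

Schmidt, M. and Lipson, H. Distilling free-form natural laws from experimental data. *Science*, 324, 2009.

Shamir, O. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

## A Additional Proof Details

### A.1 Proof of Theorem 4.6

**Coordinates.** Put $\phi_i=\sqrt2\,(Wx_i,B_0)\in\mathbb R^{p+1}$. Every leaf takes the values $\langle w,\phi_i\rangle$ for some $w$ with $\|w\|\le1$. Work in an orthonormal basis that diagonalizes $\sum_i\phi_i\phi_i^\top$, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$. Pad all vectors and the list of eigenvalues with zeros. Let $\mathcal T=\sum_t\tau_t=\sum_i\|\phi_i\|^2$. By (1),
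$$\sqrt{\mathcal T}\le\sqrt2\,\Delta_S\le2n\,\mathfrak R_S(\mathcal H^1).\tag{5}$$

Choose any tree for each sign vector $\sigma$. Let $w_\ell=w_\ell(\sigma)$ be its leaf vectors and $F=F(\sigma)\in\mathbb R^n$ its normalized outputs on $S$. The supremum of $\mathbb E\langle\sigma,F\rangle$ over such choices is $nL^{-D}\mathfrak R_S(\mathcal H^d)$. Put
$$v_t=\frac1N\sum_\ell\mathbb Ew_{\ell,t}^2,\qquad\text{so that}\quad\sum_tv_t\le1.$$
Since $|F_i|\le\sqrt N\|\phi_i\|$, we have $\|F\|\le\Lambda\sqrt{\mathcal T}$.

**Noisy answers.** Fix $\varepsilon>0$, a cutoff $U$ and numbers $a_t\in(0,1]$ for $t\le U$. Draw an $\varepsilon$-schedule independently of $\sigma$. Answer each request $(\ell,\varepsilon')$ with the vector
$$\big(w_{\ell,t}+\tfrac12\varepsilon'a_tg_t\big)_{t\le U},$$
where the $g_t$ are fresh standard Gaussians.

We first bound the error. Let $F^U$ be the output vector after the coordinates $t>U$ of every leaf are set to zero, and let $\rho_i^2=\sum_{t\le U}a_t^2\phi_{i,t}^2$. Pairing an answer with $\phi_i$ estimates the truncated leaf at $x_i$ with $L_4$ error $3^{1/4}\varepsilon'\rho_i/2\le\varepsilon'\rho_i$. For each fixed $\sigma$, Lemma 4.4 therefore estimates $F_i^U$ with $L_4$ error at most $\varepsilon\rho_i$. (If $\rho_i=0$, the truncated leaves vanish at $x_i$ and the labels determine $F_i^U$.)

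The normalized tree is $1$-Lipschitz, so $\mathbb E\|F-F^U\|^2\le N\sum_{t>U}\tau_tv_t$. Hence the schedule, answers and labels give an estimate $\widehat F$ with
$$\big(\mathbb E\|F-\widehat F\|^2\big)^{1/2}\le\varepsilon\Big(\sum_{t\le U}a_t^2\tau_t\Big)^{1/2}+\Big(N\sum_{t>U}\tau_tv_t\Big)^{1/2}.\tag{6}$$

We next bound the information. Given the schedule, the answers concerning $w_{\ell,t}$ are equivalent to one Gaussian observation of it with variance $a_t^2/(4s_\ell)$. They carry information at most $\frac12\log(1+4s_\ell\,\mathbb Ew_{\ell,t}^2/a_t^2)$. Different pairs $(\ell,t)$ have independent noise, so these bounds add.

For $0<a\le1$ and $x\ge0$ we have $1+x/a^2\le(1+a^2x)/a^4$, and so $\frac12\log(1+x/a^2)\le\log(1/a^2)+a^2x/2$. With part 1 of Lemma 4.4, this gives
$$I(\sigma;\text{answers}\mid\text{schedule})\le N\sum_{t\le U}\log\frac1{a_t^2}+\frac{4\Lambda^2}{\varepsilon^2}\sum_{t\le U}a_t^2v_t.\tag{7}$$
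Revealing a set of labels determined by the schedule adds at most $\log K$ times its expected size.

We now define the $Y_j$ of Lemma 4.5, using fresh randomness for each $j$.

**Coarse scales: $2^j<N$.** Take $U=p+1$, $a_t=1$ and $\varepsilon=\Lambda2^{-j/2}$. Then $\rho_i=\|\phi_i\|$ bounds every leaf at $x_i$, so the exposed labels suffice for (6). Let $Y_j$ consist of the schedule, the answers and the exposed labels. By (6), (7) and part 2 of Lemma 4.4,
$$I(\sigma;Y_j)\le(4+8\log K)2^j,\qquad2^{j/2}\delta_j\le\Lambda\sqrt{\mathcal T}.$$
There are at most $\log_2N+1$ such scales.

**Fine scales: $2^j\ge N$.** Put $T_j=2^j/N$ and $U_j=2^jN$. Let $a_{j,t}^2=\min(1,t/T_j)$ for $t\le U_j$, and $a_{j,t}=0$ otherwise. Define
$$\bar v_j=2^{-j}+\sum_ta_{j,t}^2v_t,\qquad\bar\tau_j=\sum_ta_{j,t}^2\tau_t.$$
Use the cutoff $U_j$, the numbers $a_{j,t}$ and $\varepsilon=\Lambda(\bar v_j2^{-j})^{1/2}$. Let $Y_j$ consist of the schedule, the answers and all labels.

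We have $\sum_{t<T_j}\log(T_j/t)\le\int_0^{T_j}\log(T_j/x)\,dx=T_j$, and there are fewer than $N\le2^j$ labels. So (6) and (7) give
$$I(\sigma;Y_j)\le(5+\log K)2^j,\qquad2^{j/2}\delta_j\le\Lambda\sqrt{\bar v_j\bar\tau_j}+\Big(U_j\sum_{t>U_j}\tau_tv_t\Big)^{1/2}.$$

**Summing the fine scales.** Fix $t$. At most $2\log_2N+1$ indices $j$ have $T_j\le t\le U_j$. Those with $T_j>t$ contribute at most $2$ to $\sum_ja_{j,t}^2$. Thus $\sum_ja_{j,t}^2\le2\log_2N+3$, and Cauchy–Schwarz gives
$$\sum_j\sqrt{\bar v_j\bar\tau_j}\le(2\log_2N+4)\sqrt{\mathcal T}.$$

For the other terms, put $V_r=\sum_{U_r<t\le U_{r+1}}v_t$. Since the $\tau_t$ decrease, $U_r\tau_{U_r}\le2\sum_{U_r/2<t\le U_r}\tau_t$, and so $\sum_rU_r\tau_{U_r}\le2\mathcal T$. Therefore
$$\sum_j\Big(U_j\sum_{t>U_j}\tau_tv_t\Big)^{1/2}\le\sum_j\sum_{r\ge j}\sqrt{U_j\tau_{U_r}V_r}\le\frac1{1-2^{-1/2}}\sum_r\sqrt{U_r\tau_{U_r}V_r}\le5\sqrt{\mathcal T}.$$

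**Conclusion.** Lemma 4.5 applies with $\kappa=8\log2K$. Since $\log_2N\ge1$, it gives
$$\mathbb E\langle\sigma,F\rangle\le2\sqrt\kappa\,\big(1+\sqrt2\,(3\log_2N+10)\big)\Lambda\sqrt{\mathcal T}\le115\sqrt{\log2K}\,(\log_2N)\,\Lambda\sqrt{\mathcal T}.$$
Now use (5) and $\log_2N=D\log_2b$, and multiply by $L^D/n$. Averaging over $S$ gives the statement for $\mathfrak R_n$. ∎

**Remark A.1 (Uncentered operators).** The condition $h(0)=0$ was used only to bound a normalized node at height $t$ by $b^{t/2}\|\phi_i\|$. Suppose instead that $|h(0)|\le c_0$ and $\sqrt b\,L>1$, and put $c=c_0/(\sqrt b\,L-1)$. By induction, an unnormalized node at height $t$ is bounded by $(\sqrt b\,L)^t(W\|x\|+B_0+c)-c$. So the required bound holds after replacing $B_0$ by $B_0+c$ in $\phi_i$. Theorem 4.9 and Corollary 4.10 then hold with $B_0+c$ in place of $B_0$. This covers operators such as $\cos$, and $\exp$ on a bounded range.

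### A.2 Proof of Proposition 4.8

Define $F$ as above, so that $\|F\|\le\Lambda\sqrt n$. For $2^j<n$, draw a schedule with $\varepsilon=\Lambda2^{-j/2}$. Answer a request $(\ell,\varepsilon')$ with a nearest element of a fixed $\varepsilon'$-cover. Such an answer has entropy at most $C_0^2$ times the weight of the request.

Let $Y_j$ consist of the schedule, the answers and the exposed labels. Lemma 4.4 with $\rho=1$ gives
$$I(\sigma;Y_j)\le(2C_0^2+8\log K)2^j,\qquad2^{j/2}\delta_j\le\Lambda\sqrt n.$$
There are at most $\log_2(2n)$ such scales. For $2^j\ge n$, take $Y_j=\sigma$, so that $I(\sigma;Y_j)\le2^j$ and $\delta_j=0$. Apply Lemma 4.5 and use $2(1+\sqrt2)\le5$. ∎

## B Details of the Lower-Bound Constructions

### B.1 Proof of Lemma 5.3 for binary trees

We construct a $(t,M,A)$-code with $A^2M>2^t$. The leaves are divided into groups of $\nu$ bits. Each group names a set of queries whose answer is $1$, and the upper part of the tree counts the groups that name a given query.

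**Options.** Let $\nu$ be a power of two and $Q=2^\nu/(4\nu)$. Since $3/(2e)<\log2$, we can take $\nu$ so large that $Q$ is an integer and
$$\exp\Big(-\frac Q{2\nu}\,e^{-3\nu/(2e)}\Big)\le\frac1{20}.\tag{8}$$
Put $M=20(2\nu Q)^2$. Fix pairwise disjoint subsets of $[M]$, called *options*: the empty set, and $Q$ sets of each size $1,\dots,2\nu$. There are $2^{\nu-1}+1$ options, so they can be given distinct $\nu$-bit names.

For a set $P\subseteq[M]$ and a permutation $\pi$ of $[M]$, let $O(\pi,P)$ be a largest option contained in $\pi^{-1}(P)$. Break ties by a fixed order.

**Claim.** If $x=|P|/M>0$ and $\pi$ is uniform, then $\mathbb E|O(\pi,P)|\ge1.35\,\nu x$.

Suppose first that $x\le1/(2\nu)$. Some singleton option is mapped into $P$ with probability at least $1-(1-x)^Q\ge1-e^{-Qx}$. By concavity and (8), this is at least $2\nu x(1-e^{-Q/(2\nu)})\ge1.9\,\nu x$.

Now suppose that $x>1/(2\nu)$, and let $r=\lceil3\nu x/2\rceil\le2\nu$. Since $x^x\ge e^{-1/e}$, we have $x^r\ge e^{-3\nu/(2e)}/(2\nu)$. If the $rQ$ elements of the options of size $r$ had independent uniform images, then none of these options would land inside $P$ with probability $(1-x^r)^Q\le1/20$, by (8). Sampling without replacement changes this probability by at most $(rQ)^2/M\le1/20$. So $\mathbb E|O(\pi,P)|\ge0.9r\ge1.35\,\nu x$, which proves the claim.

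Composing $\pi$ on the left with a permutation that preserves $P$ leaves $O(\pi,P)$ unchanged. Hence all $y\in P$ are equally likely to lie in $\pi(O(\pi,P))$. By the claim, each does so with probability at least $1.35\,\nu/M$. No $y\notin P$ ever does.

**The code.** Take $G\ge10\,M!$ groups, with $G$ a power of two, so that the tree has $2^t=\nu G$ leaves. Assign each permutation to $\lfloor G/M!\rfloor$ groups. The remaining groups always output $0$.

On query $y$, a group with permutation $\pi$ finds the option $O$ with $y\in\pi(O)$, which is unique if it exists. The group outputs $1$ if its bits spell the name of $O$. It outputs $0$ otherwise, or if there is no such option. A binary tree of Boolean gates computes this. Every map $\{0,1\}^2\to\{0,1\}$ is $1$-Lipschitz and so extends to $\mathbb R^2$.

Above the groups, every node applies $(u,v)\mapsto\sqrt{u^2+v^2}$. The root also truncates its value at $A$, where
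$$A^2=1.35\,\nu(G-M!)/M\ge1.$$
All these maps are $1$-Lipschitz.

To encode $s$, let $P=\{y:s_y=1\}$ and write the name of $O(\pi,P)$ in each group with permutation $\pi$. For $y\notin P$, no group outputs $1$. For $y\in P$, at least $A^2$ groups do. Thus $T_y(u)=As_y$. Finally, $A^2M\ge1.2\,\nu G>2^t$, so the rate exceeds $\sqrt2$. ∎

### B.2 Proof of Lemma 5.4

Each wire will carry an offset, which identifies the node and the query, plus a small multiple of its value in the code.

**Offsets.** Number the leaves $\ell=0,\dots,N-1$ and the queries $y=0,\dots,M-1$. Let $\omega=\min(1,L)/2$. For a node $v$ at height $t$ whose leftmost leaf is $\ell$, put
$$o_{v,y}=\omega^t\Big(\frac12+\frac\ell{4NM}+\frac y{4M}\Big).$$
The numbers in parentheses lie in $[\frac12,\frac34)$ and are at least $1/(4NM)$ apart for distinct $(\ell,y)$.

For an internal node $v$ with children $v_1,\dots,v_b$, define the *anchor* $P_{v,y}=(o_{v_1,y},\dots,o_{v_b,y})$. Treat the origin as one more anchor, with offset $0$. The offset of each anchor is $\omega$ times its first coordinate.

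The first coordinates of distinct anchors differ by at least $g=\omega^D/(4NM)$. At equal heights this follows from the spacing above. At different heights, or against the origin, the difference is at least $\omega^{D-1}(\frac12-\frac38)\ge g$.

**The operator.** Let $T_{v,y}(u)$ be the value of node $v$ in the code, on query $y$ and input $u\in\{0,1\}^N$. For $v$ at height $t$, put
$$z_{v,y}(u)=L^t\big(T_{v,y}(u)-T_{v,y}(0)\big).$$
Then $|z_{v,y}(u)|\le Z:=\max(1,\sqrt b\,L)^D$. Let $\varepsilon=J^{-1/2}$. For a suitable $C_1(b,L)$, the hypothesis on $J$ implies
$$2\varepsilon Z(1+\sqrt b\,L)\le Lg/2.\tag{9}$$
Prescribe $h(0)=0$ and, for all internal nodes $v$ and all $y$ and $u$,
$$h\Big(P_{v,y}+\varepsilon\big(z_{v_j,y}(u)\big)_{j\le b}\Big)=o_{v,y}+\varepsilon z_{v,y}(u).$$

Among points with the same anchor, this is well defined and $L$-Lipschitz, because the maps of the code are $1$-Lipschitz. Consider two points with different anchors $P$ and $P'$. Their distance is at least $\|P-P'\|-2\varepsilon\sqrt b\,Z>0$. Their prescribed values differ by at most $\frac L2\|P-P'\|+2\varepsilon Z$. By (9) and $\|P-P'\|\ge g$, the Lipschitz condition holds here too.

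Also by (9), $\varepsilon Z\le1/8$. Internal nodes have offsets in $[0,3/8]$, so all prescribed values lie in $[-\frac12,\frac12]$. Extend $h$ to $\mathbb R^b$ by McShane's theorem and truncate it to $[-1,1]$. The vocabulary $\{h\}$ is admissible.

**The sample and the leaves.** Let $x_{a,y}=(y/(4M),e_a)\in\mathbb R^{1+J}$, where $e_a$ is the $a$th basis vector of $\mathbb R^J$. Given $s$, let $u^{(a)}$ encode $(s_{a,y})_y$. Give leaf $\ell$ the coefficients
$$\theta=\big(1,\varepsilon u_\ell^{(1)},\dots,\varepsilon u_\ell^{(J)}\big),\qquad\theta_0=\frac12+\frac\ell{4NM}.$$
Then $\|\theta\|\le\sqrt2$ and $|\theta_0|\le1$, and the leaf takes the value $o_{\ell,y}+\varepsilon u_\ell^{(a)}$ at $x_{a,y}$.

By induction, every node $v$ takes the value $o_{v,y}+\varepsilon z_{v,y}(u^{(a)})$ there. At the root this equals $o_y+\alpha s_{a,y}$, where $o_y=o_{\mathrm{root},y}-\varepsilon L^DT_y(0)$. ∎
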